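# Selective Sampling and Imitation Learning via Online Regression: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit selective sampling with a noisy expert and a general function class. Sekhari, Sridharan, Sun and Wu showed that the regret of their algorithm SAGE is controlled by the regret of an online regression oracle, and that the eluder dimension enters only the number of queries. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumptions. Hoeffding's lemma gives a budget for the oracle's squared error. One inequality then charges every mistake to this budget, and one greedy pass counts the queries.

The resulting counts of mistakes and queries also prove their imitation learning theorem in a few lines. In its query bound, the product of the horizon and the eluder dimension improves to a sum.

## 1 Introduction

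Expert labels are costly, so a learner should request one only when it cannot predict reliably on its own. Selective sampling formalizes this goal for a stream of contexts. For linear and generalized linear experts, Dekel et al. (2012) and Agarwal (2013) bounded both regret and queries in terms of the number of contexts on which the expert has a small margin.

Sekhari et al. (2023a) extended these guarantees to any function class that admits an online regression oracle. Their main result, Theorem 1, analyzes an algorithm called SAGE. Their Theorem 6 extends it to the interactive imitation learning (IL) setting of Ross et al. (2011). (We use the numbering of the arXiv version.)

The original proof of the main result uses seven lemmas, one of which imports a concentration bound from Agarwal (2013). It then decomposes the regret and the number of queries into three terms each. The IL proof adds three lemmas and two further decompositions. We know of no other proof of either theorem.

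In this work we prove both theorems from the Azuma–Hoeffding inequality, one lemma about the oracle, and two direct counts. The tools are known, and Appendix A credits them. The simplification comes from removing the intermediate estimates that connected them in the original proof.

## 2 Contributions and Overview of Results

### 2.1 Selective Sampling

Call a round *clear* if the expert's margin exceeds $\varepsilon$, and a *mistake* if the learner does not play the expert's most likely label. Our analysis counts the clear mistakes and the clear queries.

- **Estimation.** We bound the oracle's total squared error by one application of Azuma–Hoeffding with a fixed parameter. This needs no union bound over time and no bound on the scores.

- **Regret.** A single inequality, (9), shows both that every mistake is queried and that its expected cost is at most a multiple of the oracle's error. It replaces two margin lemmas and the three-term decomposition.

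- **Queries.** The original proof splits the rounds by confidence width. It then counts the wide rounds through a second split and a two-claim pigeonhole lemma. We never count wide rounds. A clear query on which the oracle is accurate directly supplies a witness for the eluder dimension, and that witness places the round in an eluder sequence.

### 2.2 Imitation Learning

- **One argument for both bounds.** The original proof uses a modified performance difference lemma for the regret, and a separate analysis of each episode's first query for the query bound. We replace both by one count of bad episodes.

- **A smaller query bound.** For horizon $H$ and eluder dimension $\mathfrak E$, the factor $H\cdot\mathfrak E$ becomes $H+\mathfrak E$.

## 3 Selective Sampling

There are $T\ge2$ rounds and $K\ge2$ labels. In round $t$, nature picks a context $x_t$, which may depend on the past. The learner predicts $\widehat y_t\in[K]$ and chooses $Z_t\in\{0,1\}$. A label $y_t$ is then drawn, and the learner sees it only if $Z_t=1$.

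Given everything that precedes it, $y_t$ has distribution $\phi(f^\star(x_t))$. Here $f^\star$ is an unknown member of a known class $\mathcal F$ of maps into $\mathbb R^K$, and $\phi=\nabla\Phi$ is a link function. Norms are Euclidean and logarithms are natural.

**Assumption 1.** For some $0<\lambda\le\gamma$ and all scores $u,v$,

$$
\Phi(v)-\Phi(u)\ge\langle\phi(u),v-u\rangle+\frac\lambda2\|v-u\|^2,
\qquad
\|\phi(v)-\phi(u)\|\le\gamma\|v-u\|. \tag{1}
$$

This is the strong convexity and smoothness assumption of Sekhari et al. (2023a), with smoothness written in its equivalent gradient form (Nesterov, 2004, Theorem 2.1.5). We use (1) only when $u$ is the expert's score and $v$ is the oracle's prediction.

Let $\ell_\phi(v,y)=\Phi(v)-v[y]$. The learner has an online regression oracle, whose predictors $f_s$ need not lie in $\mathcal F$. For a known $R\ge0$, on every sequence of at most $T$ examples the oracle guarantees

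$$
\sum_s\ell_\phi(f_s(x_s),y_s)-\inf_{f\in\mathcal F}\sum_s\ell_\phi(f(x_s),y_s)\le R. \tag{2}
$$

Let $\mathtt{SelectAction}(v)=\arg\max_k\phi(v)[k]$, with a fixed rule for ties. Let $\mathtt{Margin}(v)$ be the largest coordinate of $\phi(v)$ minus the second largest. With $y_t^\star=\mathtt{SelectAction}(f^\star(x_t))$, define

$$
\mathrm{Reg}_T=\sum_{t=1}^T\big(\mathbf 1\{\widehat y_t\ne y_t\}-\mathbf 1\{y^\star_t\ne y_t\}\big),
\qquad
N_T=\sum_{t=1}^TZ_t,
\qquad
T_\varepsilon=\sum_{t=1}^T\mathbf 1\{\mathtt{Margin}(f^\star(x_t))\le\varepsilon\}.
$$

> **Algorithm 1: SAGE with threshold $\Psi$** (Sekhari et al., 2023a)
>
> In round $t$, let $f_t$ be the oracle's current predictor.
>
> 1. Play $\widehat y_t=\mathtt{SelectAction}(f_t(x_t))$.
> 2. Form $\mathcal F_t=\{f\in\mathcal F:\sum_{s<t}Z_s\|f(x_s)-f_s(x_s)\|^2\le\Psi\}$.
> 3. Compute $\Delta_t=\sup_{f\in\mathcal F_t}\|f(x_t)-f_t(x_t)\|$, with $\sup\emptyset=0$.
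> 4. Set $Z_t=\mathbf 1\{\mathtt{Margin}(f_t(x_t))\le2\gamma\Delta_t\}$.
> 5. If $Z_t=1$, query $y_t$ and pass $(x_t,y_t)$ to the oracle. Otherwise keep $f_{t+1}=f_t$.

The query bound involves the following complexity measure (Russo and Van Roy, 2013; Foster et al., 2020).

**Definition 1** (Eluder dimension). A sequence of contexts $z_1,\dots,z_n$ is a *$\beta$-eluder sequence* if every $i\le n$ has a witness $g\in\mathcal F$ with

$$
\|g(z_i)-f^\star(z_i)\|>\beta
\qquad\text{and}\qquad
\sum_{j<i}\|g(z_j)-f^\star(z_j)\|^2\le\beta^2 .
$$

The dimension $\mathfrak E(\mathcal F,\beta;f^\star)$ is the supremum of the lengths of $\beta'$-eluder sequences over all $\beta'\ge\beta$.

We prove the main theorem of Sekhari et al. (2023a) in the following explicit form.

**Theorem 1.** *Fix $\delta\in(0,1)$ and run SAGE with any $\Psi\ge\frac4\lambda R+\frac4{\lambda^2}\log\frac2\delta$. With probability at least $1-\delta$, for all $\varepsilon>0$,*

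$$
\mathrm{Reg}_T\le\varepsilon T_\varepsilon+\frac{6\gamma^2\Psi+\log(2T/\delta)}{\varepsilon} \tag{3}
$$

*and*

$$
N_T\le T_\varepsilon+\left\lceil\frac{64\gamma^2\Psi}{\varepsilon^2}\right\rceil\Big(\mathfrak E\big(\mathcal F,\tfrac{\varepsilon}{4\gamma};f^\star\big)+1\Big). \tag{4}
$$

To recover the original statement, take the original threshold

$$
\Psi_0=\frac4\lambda R+\frac{112}{\lambda^2}\log\frac{4\log^2T}{\delta},
$$

which satisfies the hypothesis. Write $\mathfrak E=\mathfrak E(\mathcal F,\frac{\varepsilon}{4\gamma};f^\star)$, and take $\mathfrak E\ge1$ as the original proof does.

- **Regret.** Since $\lambda\le\gamma$, (3) gives the stated bound
$$
\mathrm{Reg}_T=\widetilde{\mathcal O}\Big(\inf_\varepsilon\Big\{\varepsilon T_\varepsilon+\frac{\gamma^2}{\lambda\varepsilon}R+\frac{\gamma^2}{\lambda^2\varepsilon}\log\frac1\delta\Big\}\Big).
$$
The original proof bounds the sum of the conditional expected regrets. Ours bounds that sum and also the realized regret $\mathrm{Reg}_T$.

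- **Queries.** For $\varepsilon\le1$ the ceiling in (4) costs at most a factor of two, and for $\varepsilon>1$ we have $T_\varepsilon=T$. Hence $N_T\le T_\varepsilon+O(\gamma^2\Psi_0\mathfrak E/\varepsilon^2)$. This is the last inequality of the original proof, which its theorem abbreviates as
$$
N_T=\widetilde{\mathcal O}\Big(\inf_\varepsilon\Big\{T_\varepsilon+\frac{\gamma^2}{\lambda\varepsilon^2}R\,\mathfrak E+\frac{\gamma^2}{\lambda^2\varepsilon^2}\log\frac1\delta\Big\}\Big). \tag{5}
$$
There, as here, $\widetilde{\mathcal O}$ absorbs the ratio $\lambda\Psi_0/R$, which is $O(\log(T/\delta))$ when $\lambda R=\Omega(1)$. Appendix C.4 shows that (5) is false without this convention.

- **Scale.** We obtain the stated eluder scale $\varepsilon/(4\gamma)$. The width lemma of the original proof, as applied there, gives $\varepsilon/(8\gamma)$.

**Theorem 1 proof sketch.** With high probability, the oracle's squared errors on the queried rounds sum to at most $\Psi$. A mistake requires an error large enough to cover both the learner's margin and the cost of the mistake. So every mistake is queried and can be charged to $\Psi$.

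For the queries, let $k$ be the ceiling in (4). At most $k$ queries have a large error. Every other clear query has a witness that is far from $f^\star$ on the current context and close to it on past queries. These witnesses sort the rounds into $k$ eluder sequences. The complete proof is in Appendices B and C.1–C.3.

## 4 Imitation Learning with Selective Queries

There are now $T$ episodes of $H$ steps. Nature picks $x_{t,1}$, and the states evolve by $x_{t,h+1}=\mathbb T_{t,h}(x_{t,h},\widehat y_{t,h})$. The maps $\mathbb T_{t,h}$ are deterministic but may be chosen adversarially.

Each step $h$ has a class $\mathcal F_h$, an expert model $f_h^\star\in\mathcal F_h$, and an oracle with regret bound $R_h$. Given the past, the label at $x_{t,h}$ has distribution $\phi(f^\star_h(x_{t,h}))$. The algorithm RAVIOLI of Sekhari et al. (2023a) runs one copy of SAGE for each $h$, with threshold $\Psi_h$.

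The comparator policy is $\pi_h^\star(x)=\mathtt{SelectAction}(f_h^\star(x))$. Let $x^\star_{t,h}$ be the states that it would visit from $x_{t,1}$ under the same maps. For rewards in $[-1,1]$, $\mathrm{Reg}_T$ is now the comparator's total reward minus the learner's, and $N_T$ counts the queries at all steps. Small margins are counted only along the comparator's trajectory:

$$
T_{\varepsilon,h}=\sum_{t=1}^T\mathbf 1\{\mathtt{Margin}(f_h^\star(x^\star_{t,h}))\le\varepsilon\}.
$$

**Theorem 2.** *Fix $\delta\in(0,1)$ and run RAVIOLI with any $\Psi_h\ge\frac4\lambda R_h+\frac4{\lambda^2}\log\frac H\delta$. Put*

$$
B_\varepsilon=\sum_{h=1}^H\Big(T_{\varepsilon,h}+\frac{4\gamma^2\Psi_h}{\varepsilon^2}\Big),
\qquad
\mathfrak E_h=\mathfrak E\big(\mathcal F_h,\tfrac{\varepsilon}{4\gamma};f_h^\star\big).
$$

*With probability at least $1-\delta$, for all $\varepsilon>0$,*

$$
\mathrm{Reg}_T\le2HB_\varepsilon,
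\qquad
N_T\le HB_\varepsilon+\sum_{h=1}^H\left\lceil\frac{64\gamma^2\Psi_h}{\varepsilon^2}\right\rceil(\mathfrak E_h+1).
$$

The original thresholds are $\Psi_0$ with $R_h$ and $\delta/H$ in place of $R$ and $\delta$. With this choice, the regret bound is that of Theorem 6 of Sekhari et al. (2023a), and the query bound reads

$$
N_T=O\Big(H\sum_{h}T_{\varepsilon,h}+\frac{\gamma^2}{\varepsilon^2}\sum_h\Psi_h\,(H+\mathfrak E_h)\Big).
$$

The original bound has $H\cdot\mathfrak E(\mathcal F_h,\frac{\varepsilon}{8\gamma};f_h^\star)$, which is at least $H\mathfrak E_h$, in place of $H+\mathfrak E_h$. Appendix D contains the proof.

## 5 Conclusion

Once the oracle's squared error is bounded, the guarantees for SAGE and RAVIOLI reduce to two deterministic counts. We have not treated the lower bounds of Sekhari et al. (2023a), or their results on i.i.d. contexts, bandit feedback and multiple experts. It would be interesting to see whether their bound by the disagreement coefficient, which uses epochs, has an equally direct proof.

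## A Further Discussion of Related Work

**Selective sampling.** The closest work is Sekhari et al. (2023a). The algorithms are theirs, as are two ideas that we keep: unqueried rounds are correct while $f^\star\in\mathcal F_t$, and only the queries need to be charged to the eluder dimension. The use of $T_\varepsilon$ goes back to Dekel et al. (2012).

Lemma 2 below is an online-to-confidence-set conversion in the sense of Abbasi-Yadkori et al. (2012). Jun et al. (2017) and Modi and Tewari (2019) combine strong convexity with an exponential supermartingale in a similar way for generalized linear models.

Splitting rounds into disjoint eluder sequences is the idea of Russo and Van Roy (2013, Proposition 3). A one-pass assignment to buckets appears in Dann et al. (2021) and in Zhong et al. (2022). Appendix C.3 uses a version with a fixed number of buckets, applied directly to the queries.

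**Imitation learning.** Coupling two policies until they first disagree is classical (Ross and Bagnell, 2010), and it also underlies the original IL proof. Our change is to use one set of bad episodes for both bounds. Sekhari et al. (2023b) study active queries with preference feedback. Sriraman et al. (2026) and Lee et al. (2026) study an expert mixed with a corruption distribution, and bound the number of episodes needed to imitate the clean expert. These results concern other models and algorithms.

## B Useful Tools and Notation

Write $\mathbb E_t$ for the expectation given everything that precedes the draw of $y_t$. A quantity is *predictable* if this information determines it.

Our only probabilistic input is Hoeffding's lemma (Hoeffding, 1963): if $X$ has mean zero and lies in an interval of length $c$, then $\mathbb E\exp(\eta X)\le\exp(\eta^2c^2/8)$. It gives the following standard inequality (Azuma, 1967).

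**Lemma 1** (Azuma–Hoeffding). *Let $X_t$ be determined once $y_t$ is drawn. Suppose that $\mathbb E_tX_t=0$ and that $X_t$ lies in a predictable interval of length $c_t$. For fixed $\eta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sum_tX_t\le\frac\eta8\sum_tc_t^2+\frac{\log(1/\delta)}{\eta}.
$$

*Proof.* By Hoeffding's lemma and successive conditioning, $\exp\big(\sum_t(\eta X_t-\eta^2c_t^2/8)\big)$ has mean at most $1$. Apply Markov's inequality. ∎

## C Selective Sampling: Proof of Theorem 1

We use the following predictable quantities:

- the scores $u_t=f^\star(x_t)$ and $v_t=f_t(x_t)$, and the error $e_t=\|v_t-u_t\|$;
- the vectors $p_t=\phi(u_t)$ and $q_t=\phi(v_t)$;
- the conditional expected regret $r_t=p_t[y_t^\star]-p_t[\widehat y_t]\ge0$.

Round $t$ is *clear* if $\mathtt{Margin}(u_t)>\varepsilon$, and a *mistake* if $\widehat y_t\ne y_t^\star$. By (1),

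$$
|p_t[y]-q_t[y]|\le\gamma e_t\qquad\text{for every }y\in[K]. \tag{6}
$$

### C.1 Supporting Technical Result

**Lemma 2.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
S:=\sum_{t=1}^TZ_te_t^2\le\frac4\lambda R+\frac4{\lambda^2}\log\frac1\delta .
$$

*Proof.* Let $w_t=v_t-u_t$ and $X_t=Z_t(w_t[y_t]-\langle p_t,w_t\rangle)$. Then $\mathbb E_tX_t=0$. Two coordinates of $w_t$ differ by at most $\sqrt2\,e_t$, so we may take $c_t=\sqrt2\,Z_te_t$. Use (2), then strong convexity, then Lemma 1 with $\eta=\lambda$:

$$
R\ \ge\ \sum_tZ_t\big(\Phi(v_t)-\Phi(u_t)-w_t[y_t]\big)\ \ge\ \frac\lambda2S-\sum_tX_t\ \ge\ \frac\lambda4S-\frac{\log(1/\delta)}\lambda . \tag{7}
$$

Rearranging gives the claim. ∎

The lemma also holds if (2) is granted only for sequences of length exactly $T$. In the analysis, append $T$ rounds with context $x_1$ and fresh labels, and query them until the oracle has received $T$ examples. Then (7) applies to the longer run, and $S$ can only increase.

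By Lemma 2 with $\delta/2$, with probability at least $1-\delta/2$ we have the budget

$$
\sum_{t=1}^TZ_te_t^2\le\Psi . \tag{8}
$$

The counts (10) and (11) below are deterministic consequences of (8), valid for every $\varepsilon>0$.

### C.2 Regret Bound

By (8), $f^\star\in\mathcal F_t$, so $e_t\le\Delta_t$. If round $t$ is a mistake, then (6) gives

$$
\mathtt{Margin}(v_t)+r_t\ \le\ \big(q_t[\widehat y_t]-q_t[y_t^\star]\big)+\big(p_t[y^\star_t]-p_t[\widehat y_t]\big)\ \le\ 2\gamma e_t\ \le\ 2\gamma\Delta_t . \tag{9}
$$

Both terms on the left are nonnegative, so $Z_t=1$ and $r_t\le2\gamma e_t$. A round that is not a mistake has $r_t=0$, and a clear mistake has $r_t>\varepsilon$. Hence, by (8),

$$
\sum_tr_t^2\le4\gamma^2\Psi
\qquad\text{and}\qquad
\#\{\text{clear mistakes}\}\le\frac{4\gamma^2\Psi}{\varepsilon^2}. \tag{10}
$$

Let $M$ be the total number of mistakes. Then $M\le T_\varepsilon+4\gamma^2\Psi/\varepsilon^2$, and Cauchy–Schwarz gives $\sum_tr_t\le\sqrt{4\gamma^2\Psi M}$.

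It remains to account for the label noise. We have $\mathrm{Reg}_T=\sum_t(r_t+X_t)$, where now

$$
X_t=\mathbf 1\{y_t=y^\star_t\}-\mathbf 1\{y_t=\widehat y_t\}-r_t .
$$

Lemma 1 applies with $c_t=2$ on mistakes and $c_t=0$ elsewhere. Put $L=\log(2T/\delta)$ and take a union bound over $\eta=\sqrt{2L/n}$ for $n\in[T]$. With probability at least $1-\delta/2$, the choice $n=M$ gives $\sum_tX_t\le\sqrt{2LM}$. (If $M=0$, the sum is zero.)

This event and (8) hold together with probability at least $1-\delta$. When they do, the AM–GM inequality gives, for every $\varepsilon>0$,

$$
\mathrm{Reg}_T\le\sqrt{4\gamma^2\Psi M}+\sqrt{2LM}
\le\varepsilon M+\frac{2\gamma^2\Psi+L}\varepsilon
\le\varepsilon T_\varepsilon+\frac{6\gamma^2\Psi+L}{\varepsilon}.
$$

This proves (3).

### C.3 Total Number of Queries

Put $\beta=\varepsilon/(4\gamma)$ and $k=\lceil4\Psi/\beta^2\rceil=\lceil64\gamma^2\Psi/\varepsilon^2\rceil$. Exactly $T_\varepsilon$ rounds are not clear, so (4) follows from

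$$
\#\{\text{clear queries}\}\le k+k\,\mathfrak E(\mathcal F,\beta;f^\star). \tag{11}
$$

By (8), at most $k$ queried rounds have $e_t>\beta/2$. We sort the other clear queries, in order of time, into $k$ initially empty lists, keeping each list a $\beta$-eluder sequence.

Let $t$ be the next such round. By (6), the largest coordinates of $p_t$ and $q_t$ differ by at most $\gamma e_t$, and so do the second largest. Since round $t$ is clear and queried,

$$
4\gamma\beta<\mathtt{Margin}(u_t)\le\mathtt{Margin}(v_t)+2\gamma e_t\le2\gamma(\Delta_t+e_t).
$$

Thus $\Delta_t>2\beta-e_t\ge\beta+e_t$, and some $g\in\mathcal F_t$ has $\|g(x_t)-v_t\|>\beta+e_t$. The triangle inequality, the definition of $\mathcal F_t$ and (8) give

$$
\|g(x_t)-f^\star(x_t)\|>\beta,
\qquad
\sum_{s<t}Z_s\|g(x_s)-f^\star(x_s)\|^2\le\big(\sqrt\Psi+\sqrt\Psi\big)^2\le k\beta^2 .
$$

The $k$ lists are disjoint sets of earlier queried rounds, so one of them contributes at most $\beta^2$ to this sum. Append $t$ to that list. Its contexts still form a $\beta$-eluder sequence, with $g$ as the witness for the new entry.

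At the end, each list has at most $\mathfrak E(\mathcal F,\beta;f^\star)$ entries. This proves (11) and completes the proof of Theorem 1. ∎

### C.4 The Convention in (5)

This example is not used in any proof. It shows that the confidence term of $\Psi_0$ does multiply the eluder dimension in SAGE's query count.

Take $K=2$, $\Phi(v)=\|v\|^2/2$, $\gamma=1$, any $\lambda\le1$, and contexts $1,\dots,d$. Let $f^\star\equiv(1,0)$ and $\mathcal F=\{f^\star,g_1,\dots,g_d\}$, where $g_i$ agrees with $f^\star$ except that $g_i(i)=(0,1)$. Then $T_{1/2}=0$. Also $\mathfrak E\le d$, because no context can repeat in an eluder sequence.

Use exponential weights as the oracle. It predicts in the simplex and has $R=2\log(d+1)$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). Every label equals $1$, so (2) gives $\sum_tZ_te_t^2\le2R\le\Psi_0/2$.

Suppose that $x_t=i$ and that context $i$ has been queried at most $\Psi_0/4$ times. Each of these queries adds at most $2$ to the constraint sum for $g_i$, so $\mathcal F_t$ contains both $f^\star$ and $g_i$. Then $2\gamma\Delta_t\ge\sqrt2>\mathtt{Margin}(v_t)$, and SAGE queries.

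Now present each context $d$ times. Whenever $\Psi_0\ge4d$, we get $N_T=T=d^2$. This happens in both of the following cases.

- For $\lambda=1$ and $\delta=e^{-d}$, the infimum in (5) is $O(d\log d)$. So $\widetilde{\mathcal O}$ must be allowed to hide factors of $\log(1/\delta)$.
- For $\lambda=d^{-1/2}$ and $\delta=1/2$, the infimum is $O(d^{3/2}\log d)$. So (5) also needs a condition such as $\lambda R=\Omega(1)$.

The explicit bound (4) needs neither convention.

## D Imitation Learning: Proof of Theorem 2

Each step $h$ is a run of SAGE on adaptively chosen contexts. By Lemma 2 with $\delta/H$ and a union bound, (8) holds for all $H$ runs with probability at least $1-\delta$. On this event, (10) and (11) hold for every run and every $\varepsilon>0$.

Call an episode *bad* if the comparator visits a state of margin at most $\varepsilon$, or if the learner makes a clear mistake. By (10), at most $B_\varepsilon$ episodes are bad.

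Consider an episode $t$ that is not bad. If $x_{t,h}=x^\star_{t,h}$, then step $h$ is clear, so it is not a mistake. The learner therefore plays the comparator's action, and $x_{t,h+1}=x^\star_{t,h+1}$. The two trajectories start at the same state, so by induction they coincide and every step is clear.

**Regret bound.** Only bad episodes contribute, and each contributes at most $2H$. Hence $\mathrm{Reg}_T\le2HB_\varepsilon$.

**Total number of queries.** Bad episodes contain at most $HB_\varepsilon$ queries. Every other query is clear, and summing (11) over $h$ bounds their number by $\sum_h\lceil64\gamma^2\Psi_h/\varepsilon^2\rceil(\mathfrak E_h+1)$. ∎
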